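\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title[Conditional distributions of Archimedean copulas]{On convergence of conditional distributions of multivariate Archimedean copulas: a short proof via box masses}
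\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kasper showed that if a sequence of $d$-dimensional Archimedean copulas converges uniformly to an Archimedean copula, then almost all conditional distributions (Markov kernels) converge weakly, for every number of conditioning coordinates. The existing proof goes through convergence of the generators, of their inverses and of their derivatives. We give a proof that needs none of these steps. Each kernel lies between two ratios of masses of boxes, and these masses are continuous with respect to the uniform metric. Strict and non-strict copulas and all numbers of conditioning coordinates are treated at once. We also give short proofs of the formula for the kernels, of the complete list of conditions in Kasper's characterization of uniform convergence, and of the fact that an Archimedean copula is singular exactly when almost all of its kernels are.
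\end{abstract}

\maketitle

\section{Introduction}

An Archimedean copula $C(\bx)=\psi(\varphi(x_1)+\dots+\varphi(x_d))$ is determined by one univariate function, its generator $\psi$. This rigidity has a striking consequence. Uniform convergence of copulas does not in general imply convergence of their conditional distributions, but it does if all copulas involved, including the limit, are Archimedean. For $d=2$ this was proved by Kasper, Fuchs and Trutschnig \cite{KFT}, building on Charpentier and Segers \cite{CS}; a bivariate extension to Archimax copulas is given in \cite{DT}. Kasper, Dietrich and Trutschnig \cite{KDT} treated conditioning on $d-1$ coordinates for $d\geq3$. Kasper \cite{K} then computed the Markov kernels for any number $\ell$ of conditioning coordinates. He proved that uniform convergence is equivalent to weak convergence of almost all kernels for $\ell=1$ and to convergence in the metrics $D_1,D_2,D_\infty$, and that it implies weak convergence of almost all kernels for every $\ell$ \cite[Theorem 4.3, Corollary 4.4]{K}.

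The only proof of this theorem that we know is spread over \cite{KFT,KDT,K} and has four stages. The bivariate theory, which uses Kendall distribution functions, gives convergence of the normalized inverse generators $\varphi_n$. This is transferred to the generators $\psi_n$. Next, the derivatives of $\psi_n$ are shown, order by order, to converge along moving arguments. Finally these limits are inserted into the formula for the kernel, with separate cases according to $\ell$ and to the position of the point relative to the zero set of the copula.

In the present note one inequality replaces all four stages. Let $M(\bx,\by)$ be the mass that $C$ gives to the box
\[
[0,C(\bx,\by)]\times(1-\eps,1]^\ell\times[0,1]^{d-\ell-1},
\]
and let $\bx^+=\bx+(\eps,\dots,\eps)$. If $\bx$ is an interior point with $C(\bx,\one)>0$ and $\eps$ is small, then
\begin{equation}\label{eq:intro}
\frac{M(\bx,\by)}{M(\bx^+,\one)}\ \leq\ K_C(\bx,[\zero,\by])\ \leq\ \frac{M(\bx^+,\by)}{M(\bx,\one)}.
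\end{equation}
The generator does not appear in the two bounds. They are built from finitely many values of $C$, so they pass to uniform limits, and for almost every $\bx$ they close up at almost every $\by$ as $\eps\downarrow0$. That is the whole argument. We use no result from \cite{KFT,KDT,K}. Apart from textbook facts we need only the characterization of generators due to McNeil and Ne\v{s}lehov\'a \cite{MN}, which is recalled below.

The theorems are those of \cite{K,KDT}; our contribution is the proof, and in particular \eqref{eq:intro}, which we have not found in the literature. It has classical relatives. Enclosing a monotone derivative between difference quotients is the usual way to differentiate limits of convex functions \cite[Sections 24 and 25]{Rock}. In dimension two, the generator can be recovered from ratios of partial derivatives \cite[Theorem 4.3.8]{Nelsen} and from derivatives at the boundary of the square \cite{NPS}. Working with the vector $(\varphi(X_i))_i$, as we do in Section~\ref{sec:kernel}, is the viewpoint of \cite{MN}. Further credits are given where they apply.

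Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:kernel} derives the formula for the kernels. Section~\ref{sec:conv} proves \eqref{eq:intro}, the convergence of the kernels and the full list of equivalences. Section~\ref{sec:sing} contains a brief proof of the singularity criterion of \cite{K}.

\section{Notation and preliminaries}\label{sec:prelim}

Let $\I=[0,1]$, $d\geq2$ and $\ell\in\{1,\dots,d-1\}$, and let $\lambda_m$ be Lebesgue measure in dimension $m$. For a $d$-dimensional copula $C$ we write $\mu_C$ for its probability measure and $C^{1:\ell}$ for the marginal of the first $\ell$ coordinates. If $(\bX,\bY)\sim C$ with $\bX\in\I^\ell$ and $\bY\in\I^{d-\ell}$, a regular conditional distribution $K_C(\bx,\cdot)$ of $\bY$ given $\bX=\bx$ is called an \emph{$\ell$-Markov kernel} of $C$. A sequence $(C_n)$ converges \emph{$\ell$-weakly conditional} to $C$ if $K_{C_n}(\bx,\cdot)\to K_C(\bx,\cdot)$ weakly for $\mu_{C^{1:\ell}}$-almost every $\bx$. Besides the uniform metric $d_\infty$ we consider the metrics of \cite{T,FT}, which are defined through $1$-Markov kernels:
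\begin{align*}
D_p(A,B)^p&=\int_{\I^{d-1}}\int_\I|K_A(x,[\zero,\by])-K_B(x,[\zero,\by])|^p\dd x\dd\by\qquad(p=1,2),\\
D_\infty(A,B)&=\sup_{\by\in\I^{d-1}}\int_\I|K_A(x,[\zero,\by])-K_B(x,[\zero,\by])|\dd x.
\end{align*}

A \emph{generator} is a continuous non-increasing map $\psi:[0,\infty]\to\I$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing as long as it is positive. Its pseudo-inverse $\varphi(v)=\min\{t:\psi(t)=v\}$ is a decreasing homeomorphism of $\I$ onto $[0,\varphi(0)]$. Both $\varphi(0)=\infty$ (the strict case) and $\varphi(0)<\infty$ are allowed throughout. For vectors of any length put $\Phi(\mathbf v)=\sum_i\varphi(v_i)$ and $|\br|=\sum_i r_i$. A copula of the form $C=\psi\circ\Phi$ is \emph{Archimedean}. It satisfies
\begin{equation}\label{eq:add}
C(\psi(t_1),\dots,\psi(t_d))=\psi(t_1+\dots+t_d)\qquad(t_1,\dots,t_d\in[0,\infty]),
\end{equation}
because $\varphi(\psi(t))=t$ for $t\leq\varphi(0)$, and both sides vanish if some $t_i\geq\varphi(0)$.

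By \cite[Theorem 2.2]{MN}, a generator $\psi$ yields a $d$-dimensional copula if and only if it is \emph{$d$-monotone}. This means that $f_k:=(-1)^k\psi^{(k)}$ exists and is non-negative on $(0,\infty)$ for $k=0,\dots,d-2$, and that $f_{d-2}$ is non-increasing and convex. For such $\psi$ let $f_{d-1}:=-D^-f_{d-2}$, where $D^-$ is the left derivative. The functions $f_0,\dots,f_{d-1}$ are non-negative, non-increasing and left-continuous, and all but possibly $f_{d-1}$ are continuous. In particular $\psi$ is convex, and hence so is $\varphi$.

For $1\leq k\leq d-1$ we have $f_{k-1}(a)-f_{k-1}(b)=\int_a^bf_k$. So $f_k$ is monotone and integrable at infinity, and it tends to $f_k(\infty):=0$. Therefore $f_{k-1}(t)=\int_t^\infty f_k$ for $t>0$. By induction, every $f_k$ is positive on $(0,\varphi(0))$ and vanishes beyond $\varphi(0)$. Integrating one variable at a time gives
\begin{align}
\int_{(0,\infty)^\ell}f_\ell(t+|\br|)\dd\br&=\psi(t),\label{eq:orthant}\\
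\int_{(0,h)^\ell}f_\ell(t+|\br|)\dd\br&=\sum_{k=0}^\ell(-1)^k\binom{\ell}{k}\psi(t+kh)=:\Delta_h^\ell\psi(t)\nonumber
\end{align}
for $t\in(0,\infty]$ and $h\in(0,\infty)$. By monotone convergence \eqref{eq:orthant} also holds for $t=0$. Since $f_\ell$ is non-increasing, the second identity shows that
\begin{equation}\label{eq:diff}
h^\ell f_\ell(t+\ell h)\ \leq\ \Delta_h^\ell\psi(t)\ \leq\ h^\ell f_\ell(t)\qquad(t\in(0,\infty]).
\end{equation}

Objects belonging to a copula $C_n$ carry the index $n$, as in $\psi_n$, $f_{\ell,n}$ and $K_n$.

\section{Markov kernels of Archimedean copulas}\label{sec:kernel}

For an Archimedean copula $C$ define
\begin{align*}
\Gamma&=\{\bx\in\I^\ell:0<C(\bx,\one)<1\}=\{\bx\in\I^\ell:0<\Phi(\bx)<\varphi(0)\},\\
\Lambda&=\{\bx\in\Gamma\cap(0,1)^\ell:f_\ell\text{ is continuous at }\Phi(\bx)\}.
\end{align*}
The following formula is that of \cite[Theorem 3.1]{K}. The interior of the zero set of $C$ needs no separate case, since the numerator vanishes there.

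\begin{theorem}\label{th:kernel}
Let $C$ be a $d$-dimensional Archimedean copula and $\ell\in\{1,\dots,d-1\}$. Then
\begin{equation}\label{eq:kernel}
K_C(\bx,[\zero,\by])=\frac{f_\ell(\Phi(\bx)+\Phi(\by))}{f_\ell(\Phi(\bx))}\qquad(\bx\in\Gamma),
\end{equation}
together with $K_C(\bx,[\zero,\by])=1$ for $\bx\notin\Gamma$, defines an $\ell$-Markov kernel of $C$. Moreover $\mu_{C^{1:\ell}}(\Lambda)=1$, and $C^{1:\ell}$ has the density
\begin{equation}\label{eq:density}
c^{1:\ell}(\bx)=\frac{f_\ell(\Phi(\bx))}{f_1(\varphi(x_1))\cdots f_1(\varphi(x_\ell))}\qquad(\bx\in(0,1)^\ell).
\end{equation}
\end{theorem}

\begin{proof}
We first check that \eqref{eq:kernel} is a distribution function in $\by$. Put $s=\Phi(\bx)$ and $\psi_s(t)=f_\ell(s+t)/f_\ell(s)$. The map $G=\psi_s\circ\varphi$ is non-decreasing and right-continuous on $\I$ with $G(1)=1$, which settles the case $\ell=d-1$. If $\ell\leq d-2$, then $\psi_s$ is a generator and $(-1)^k\psi_s^{(k)}=f_{\ell+k}(s+\cdot)/f_\ell(s)$ for $k\leq d-\ell-2$. So $\psi_s$ is $(d-\ell)$-monotone and generates a copula $A_s$. By \eqref{eq:add}, the right-hand side of \eqref{eq:kernel} equals $A_s(G(y_1),\dots,G(y_{d-\ell}))$, which is a distribution function. Measurability in $\bx$ is clear for the sets $[\zero,\by]$ and extends to all Borel sets by the $\pi$-$\lambda$ theorem.

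Now let $(\bX,\bY)\sim C$ and $\bS=(\varphi(X_1),\dots,\varphi(X_\ell))$. For $\ba\in[0,\infty)^\ell$ the events $\{S_i\geq a_i\}$ and $\{X_i\leq\psi(a_i)\}$ agree up to the null set $\{X_i=0\}$. Hence \eqref{eq:add} and \eqref{eq:orthant} give
\[
\PP(\bS\geq\ba,\,\bY\leq\by)=\psi(|\ba|+\Phi(\by))=\int_{\br\geq\ba}f_\ell(|\br|+\Phi(\by))\dd\br.
\]
Orthants determine a finite measure, so for all Borel sets $B\subseteq[0,\infty)^\ell$
\begin{equation}\label{eq:joint}
\PP(\bS\in B,\,\bY\leq\by)=\int_Bf_\ell(|\br|+\Phi(\by))\dd\br.
\end{equation}
Taking $\by=\one$ shows that $\bS$ has the density $f_\ell(|\br|)$. Thus $\Phi(\bX)=|\bS|$ is almost surely at most $\varphi(0)$, and it almost surely avoids $0$, $\varphi(0)$ and the countably many jumps of $f_\ell$. This proves $\mu_{C^{1:\ell}}(\Lambda)=1$. Equation \eqref{eq:joint} now says that
\[
\PP(\bY\leq\by\mid\bS)=f_\ell(|\bS|+\Phi(\by))/f_\ell(|\bS|)\quad\text{almost surely}.
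\]
Since $\bS$ and $\bX$ generate the same $\sigma$-field, $K_C$ is an $\ell$-Markov kernel of $C$.

Finally, each $S_i$ has the density $f_1$, which is positive on $(0,\varphi(0))$. So the law of $\bS$ has the density $f_\ell(|\br|)/\prod_if_1(r_i)$ with respect to the product of its marginals. Applying $\psi$ in each coordinate maps these two measures to $\mu_{C^{1:\ell}}$ and $\lambda_\ell$, and \eqref{eq:density} follows.
\end{proof}

\begin{Rem}
For $\ell\leq d-2$ and $\bx\in\Gamma$, the Archimedean copula $A_s$ in the proof is the conditional copula of $C$ given $\bx$. That conditioning produces the shifted generator $\psi_s$ goes back to \cite{MQ}; see also \cite{SJC} and \cite[Section 6]{K}.
\end{Rem}

\section{Convergence of Archimedean copulas}\label{sec:conv}

In this section all kernels are the versions of Theorem~\ref{th:kernel}. Fix $\ell$ and write $F(\bx,\by)=f_\ell(\Phi(\bx)+\Phi(\by))$, so that $K_C(\bx,[\zero,\by])=F(\bx,\by)/F(\bx,\one)$ on $\Gamma$. For $\eps\in(0,1)$ put $\bx^\pm=\bx\pm\eps\one$ and
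\begin{equation}\label{eq:M}
M(\bx,\by)=\sum_{k=0}^\ell(-1)^k\binom{\ell}{k}\,C\bigl(C(\bx,\by),\underbrace{1-\eps,\dots,1-\eps}_{k},1,\dots,1\bigr).
\end{equation}
By inclusion--exclusion this is the box mass from the introduction. For fixed $\eps$, it is evident from \eqref{eq:M} that $d_\infty(C_n,C)\to0$ implies $M_n\to M$ pointwise.

\begin{Lemma}\label{lem:box}
Let $C$ be Archimedean and $h=\varphi(1-\eps)$. For all $\bx\in(\eps,1)^\ell$ and $\by\in\I^{d-\ell}$,
\[
h^\ell F(\bx^-,\by)\ \leq\ M(\bx,\by)\ \leq\ h^\ell F(\bx,\by).
\]
\end{Lemma}

\begin{proof}
Let $t=\Phi(\bx)+\Phi(\by)$. Since $C(\bx,\by)=\psi(t)$ and $1-\eps=\psi(h)$, equation \eqref{eq:add} gives $M(\bx,\by)=\Delta_h^\ell\psi(t)$. Convexity of $\varphi$ gives $\varphi(x_i-\eps)-\varphi(x_i)\geq\varphi(1-\eps)-\varphi(1)=h$, so $F(\bx^-,\by)\leq f_\ell(t+\ell h)$. Now apply \eqref{eq:diff}.
\end{proof}

The generator enters the lemma through the factor $h^\ell$, which cancels in ratios. This proves the central implication, \cite[Corollary 4.4]{K}, with an explicit set of full measure.

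\begin{theorem}\label{th:wcc}
Let $C,C_1,C_2,\dots$ be $d$-dimensional Archimedean copulas such that $d_\infty(C_n,C)\to0$, and let $\ell\in\{1,\dots,d-1\}$ and $\bx\in\Lambda$. Then
\[
\lim_{n\to\infty}K_n(\bx,[\zero,\by])=K_C(\bx,[\zero,\by])
\]
for every $\by\in\I^{d-\ell}$ if $\ell\leq d-2$, and for all but countably many $\by\in\I$ if $\ell=d-1$. In particular, $(C_n)$ converges $\ell$-weakly conditional to $C$.
\end{theorem}

\begin{proof}
Let $\by$ be such that $f_\ell$ is continuous at $\Phi(\bx)+\Phi(\by)\in(0,\infty]$. This excludes nothing if $\ell\leq d-2$, and at most countably many points if $\ell=d-1$. Take $\eps$ so small that $\bx\in(\eps,1-\eps)^\ell$ and $\bx^-\in\Gamma$. By Lemma~\ref{lem:box}, $M(\bx,\one)$ and $M(\bx^+,\one)$ are positive. For large $n$ the same is true of $M_n$, and $\bx\in\Gamma_n$.

Lemma~\ref{lem:box}, applied to $C_n$ at $\bx$ and at $\bx^+$, gives
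\[
M_n(\bx,\cdot)\leq h_n^\ell F_n(\bx,\cdot)\leq M_n(\bx^+,\cdot).
\]
Evaluating at $\by$ and at $\one$ and dividing, we obtain \eqref{eq:intro} for $C_n$:
\[
\frac{M_n(\bx,\by)}{M_n(\bx^+,\one)}\ \leq\ K_n(\bx,[\zero,\by])\ \leq\ \frac{M_n(\bx^+,\by)}{M_n(\bx,\one)}.
\]
Let $n\to\infty$ and apply Lemma~\ref{lem:box} to $C$. This yields
\[
\frac{F(\bx^-,\by)}{F(\bx^+,\one)}\leq\liminf_{n\to\infty}K_n(\bx,[\zero,\by])\leq\limsup_{n\to\infty}K_n(\bx,[\zero,\by])\leq\frac{F(\bx^+,\by)}{F(\bx^-,\one)}.
\]
As $\eps\downarrow0$, both outer terms tend to $F(\bx,\by)/F(\bx,\one)=K_C(\bx,[\zero,\by])$.
\end{proof}

\begin{Rem}
Weak conditional convergence holds for any other choice of versions as well. By \eqref{eq:density}, two versions of $K_n$ agree Lebesgue-almost everywhere on $\Gamma_n$, and each $\bx\in\Lambda$ lies in $\Gamma_n$ for all large $n$.
\end{Rem}

We now deduce the main theorem, \cite[Theorem 4.3]{K}. Conditions (5)--(9) below are those of \cite[Theorem 4.1]{KDT}. They are not needed for the equivalence of (1)--(4), and we prove them so that no part of the statement is left to a citation. The normalization $\psi(1)=\frac12$ matters only for (6)--(8).

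\begin{theorem}\label{th:main}
Let $C,C_1,C_2,\dots$ be $d$-dimensional Archimedean copulas, $d\geq2$, whose generators are normalized by $\psi(1)=\psi_n(1)=\frac12$. The following are equivalent:
\begin{enumerate}
\item $C_n\to C$ uniformly;
\item $(C_n)$ converges $1$-weakly conditional to $C$;
\item $D_p(C_n,C)\to0$, where $p$ may be either $1$ or $2$;
\item $D_\infty(C_n,C)\to0$;
\item the bivariate marginals of $C_n$ converge uniformly to those of $C$;
\item $\varphi_n\to\varphi$ pointwise on $(0,1]$;
\item $\psi_n\to\psi$ uniformly on $[0,\infty)$;
\item $\psi_n^{(m)}\to\psi^{(m)}$ on $(0,\infty)$ for $1\leq m\leq d-2$, and $D^-\psi_n^{(d-2)}\to D^-\psi^{(d-2)}$ at all continuity points of the limit.
\end{enumerate}
For $d\geq3$ they are also equivalent to the following condition, which is empty for $d=2$:
\begin{enumerate}
\setcounter{enumi}{8}
\item $c_n^{1:m}\to c^{1:m}$ $\lambda_m$-almost everywhere for $2\leq m\leq d-1$.
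\end{enumerate}
Each of these equivalent conditions implies $\ell$-weak conditional convergence for every $\ell\in\{1,\dots,d-1\}$.
\end{theorem}

\begin{proof}
\emph{Kernels and metrics.} Theorem~\ref{th:wcc} gives (1)$\Rightarrow$(2) and the last assertion. The implications (2)$\Rightarrow$(3)$\Rightarrow$(4)$\Rightarrow$(1) hold for arbitrary copulas \cite{T,FT}, and we recall the reason. Put
\[
\delta_n(\by)=\int_\I|K_n(x,[\zero,\by])-K_C(x,[\zero,\by])|\dd x.
\]
A distribution function is continuous almost everywhere, so (2) and dominated convergence give $D_1(C_n,C)\to0$. The two cases of (3) are equivalent because $D_2^2\leq D_1\leq D_2$. Since the marginals of a copula $A$ are uniform,
\[
\int_\I|K_A(x,[\zero,\by])-K_A(x,[\zero,\by'])|\dd x\leq\sum_j|y_j-y_j'|.
\]
So the $\delta_n$ share a Lipschitz constant, and $\int\delta_n\to0$ forces $\sup\delta_n\to0$. This is (3)$\Rightarrow$(4). Finally, $|C_n(x,\by)-C(x,\by)|\leq\delta_n(\by)$ gives (4)$\Rightarrow$(1).

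\emph{Generators.} The implication (1)$\Rightarrow$(5) is trivial. For (5)$\Rightarrow$(7) we use the dyadic construction familiar from the theory of triangular norms (see \cite{KMP}). Let $T=\{t>0:\psi_n(t)\to\psi(t)\}$. This set contains $1$, and it is closed under addition because $\psi_n(s+t)=C_n^{1:2}(\psi_n(s),\psi_n(t))$. Suppose that $t\in T$ and $t\leq1$, and let $u$ be an accumulation point of $(\psi_n(t/2))_n$. Then $\psi(2\varphi(u))=C^{1:2}(u,u)=\psi(t)>0$, so $u=\psi(t/2)$. Hence $t/2\in T$, and $T$ contains all positive dyadic rationals. The distribution functions $1-\psi_n$ thus converge on a dense set to a continuous distribution function, and therefore uniformly.

For (6)$\Leftrightarrow$(7) we argue as in \cite[Lemma 4.3]{KDT}. The continuous distribution function $1-\psi$ has the continuous quantile function $q\mapsto\varphi(1-q)$. Distribution functions converge weakly if and only if their quantile functions converge at the continuity points of the limit \cite[Lemma 21.2]{vdV}. Together, (6) and (7) give pointwise convergence of $C_n=\psi_n\circ\Phi_n$, which for copulas is (1).

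\emph{Derivatives and densities.} Assume (7). Let $1\leq m\leq d-1$, let $t_n\to t\in(0,\infty)$, and let $0<mh<t$. For large $n$, \eqref{eq:diff} gives
\[
\Delta_h^m\psi_n(t_n)\leq h^mf_{m,n}(t_n)\leq\Delta_h^m\psi_n(t_n-mh).
\]
Passing to the limit and using \eqref{eq:diff} for $\psi$, we see that all accumulation points of $f_{m,n}(t_n)$ lie in $[f_m(t+mh),f_m(t-mh)]$. So $f_{m,n}(t_n)\to f_m(t)$ whenever $f_m$ is continuous at $t$. This contains (8). Combined with (6) and \eqref{eq:density} it also gives (9), because $f_1$ is continuous for $d\geq3$ and the countably many exceptional level sets of $\Phi$ are $\lambda_m$-null. Conversely, Scheff\'e's lemma gives (8)$\Rightarrow$(7) when applied to the probability densities $f_{1,n}$, and (9)$\Rightarrow$(5) when applied to $c_n^{1:2}$.
\end{proof}

\section{Singularity of Archimedean copulas}\label{sec:sing}

A copula $C$ is called singular if $\mu_C\perp\lambda_d$. The next result is \cite[Theorem 5.1]{K}. The proof there identifies the absolutely continuous part of the kernel exactly \cite[Lemma B.1]{K}, but an inequality is enough.

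\begin{theorem}\label{th:sing}
Let $C$ be a $d$-dimensional copula and $\ell\in\{1,\dots,d-1\}$, and assume that $C^{1:\ell}$ has a density $c$. Then $C$ is singular if and only if $K_C(\bx,\cdot)\perp\lambda_{d-\ell}$ for $\mu_{C^{1:\ell}}$-almost every $\bx$.
\end{theorem}

\begin{proof}
The direct implication is proved as in \cite{K}. If $\mu_C(E)=1$ and $\lambda_d(E)=0$, then by disintegration and Fubini's theorem the sections of $E$ satisfy $K_C(\bx,E_\bx)=1$ and $\lambda_{d-\ell}(E_\bx)=0$ for $\mu_{C^{1:\ell}}$-almost every $\bx$.

For the converse, let $p$ be the density of the absolutely continuous part of $\mu_C$. For all Borel sets $B$ and $Q$,
\[
\int_Bc(\bx)K_C(\bx,Q)\dd\bx=\mu_C(B\times Q)\geq\int_B\int_Qp(\bx,\by)\dd\by\dd\bx.
\]
So for $\lambda_\ell$-almost every $\bx$ we have $c(\bx)K_C(\bx,Q)\geq\int_Qp(\bx,\by)\dd\by$ for all $Q$ in a countable generating algebra, and then for all Borel sets $Q$ by the monotone class theorem. For $\lambda_\ell$-almost every $\bx$ the measure on the left is singular or zero, and the measure on the right is absolutely continuous. The latter therefore vanishes, and $p=0$ almost everywhere.
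\end{proof}

By \eqref{eq:density}, every proper marginal of an Archimedean copula has a density. This gives \cite[Corollary 5.2]{K}.

\begin{Cor}
A $d$-dimensional Archimedean copula $C$ is singular if and only if for one, and then for every, $\ell\in\{1,\dots,d-1\}$ the measure $K_C(\bx,\cdot)$ is singular with respect to $\lambda_{d-\ell}$ for $\mu_{C^{1:\ell}}$-almost every $\bx$.
\end{Cor}

\begin{thebibliography}{99}

\bibitem{CS} A.~Charpentier and J.~Segers. Convergence of Archimedean copulas. \emph{Statist. Probab. Lett.}, 78:412--419, 2008.

\bibitem{DT} N.~Dietrich and W.~Trutschnig. Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087, 2026.

\bibitem{FT} J.~Fern\'andez S\'anchez and W.~Trutschnig. Conditioning-based metrics on the space of multivariate copulas and their interrelation with uniform and levelwise convergence and iterated function systems. \emph{J. Theoret. Probab.}, 28:1311--1336, 2015.

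\bibitem{K} T.~M. Kasper. On convergence and singularity of conditional copulas of multivariate Archimedean copulas, and estimating conditional dependence. arXiv:2211.02503, 2022.

\bibitem{KDT} T.~M. Kasper, N.~Dietrich and W.~Trutschnig. On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform. arXiv:2210.11868, 2022.

\bibitem{KFT} T.~M. Kasper, S.~Fuchs and W.~Trutschnig. On weak conditional convergence of bivariate Archimedean and Extreme Value copulas, and consequences to nonparametric estimation. \emph{Bernoulli}, 27:2217--2240, 2021.

\bibitem{KMP} E.~P. Klement, R.~Mesiar and E.~Pap. \emph{Triangular Norms}. Kluwer, Dordrecht, 2000.

\bibitem{MN} A.~J. McNeil and J.~Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.}, 37:3059--3097, 2009.

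\bibitem{MQ} M.~Mesfioui and J.-F. Quessy. Dependence structure of conditional Archimedean copulas. \emph{J. Multivariate Anal.}, 99:372--385, 2008.

\bibitem{NPS} M.~Navara, M.~Petr\'{\i}k and P.~Sarkoci. Explicit formulas for generators of triangular norms. \emph{Publ. Math. Debrecen}, 77:171--191, 2010.

\bibitem{Nelsen} R.~B. Nelsen. \emph{An Introduction to Copulas}. Springer, New York, second edition, 2006.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SJC} J.~St\"ober, H.~Joe and C.~Czado. Simplified pair copula constructions---limitations and extensions. \emph{J. Multivariate Anal.}, 119:101--118, 2013.

\bibitem{T} W.~Trutschnig. On a strong metric on the space of copulas and its induced dependence measure. \emph{J. Math. Anal. Appl.}, 384:690--705, 2011.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

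\end{thebibliography}
\end{document}
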